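\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Clustering Correlated Time Series:\\ What is the Shortest Sufficient Window?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ time series form $K$ clusters, with correlations at least $a$ inside clusters and at most $b$ across them. The known guarantees in this model ask for order $\log N/(a-b)^2$ observations, which is the price of estimating every correlation. We show that for $0\le b<a\le 0.9$ the minimax sample size is of order $(a\log N+\log K)/(a-b)^2$, and we give the corresponding formula for hierarchies. The upper bound comes from a new linkage algorithm, which tolerates heavy tails and time-varying correlations. We also prove that Single, Complete, Average, McQuitty and Ward linkage all miss this rate.
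\end{abstract}

\section{Introduction}

To cluster assets is to sort them into groups that move together. Since \cite{mantegna}, the usual practice has been to estimate a correlation matrix from $T$ returns and to pass it to a linkage algorithm. Marti, Andler, Nielsen and Donnat \cite{marti} justified this practice in the Hierarchical Correlation Block Model (HCBM). In its one-level form, correlations are at least $a$ inside clusters and at most $b$ across clusters, and they need not be constant on blocks. Their consistency theorem gives exact recovery by space-conserving algorithms once $T$ is of order $\log N/(a-b)^2$. At that length every estimated correlation falls on the correct side of the gap.

Later analyses of linkage algorithms also go through pairwise comparisons. Gray et al.\ \cite{gray} control the recovered tree by the largest entrywise error, and Dreveton et al.\ \cite{dreveton}, extending \cite{balcan}, characterize the linkages that find all strictly separated clusters. The thresholds of \cite{balakrishnan,ghosh} concern similarities with independent noise, which sample correlations do not have. The closest work is that of Bunea et al.\ \cite{bunea}, extended to matrix data in \cite{lee}. For covariances that are constant on blocks of size $p$, they find the minimax separation $\sqrt{\log N/(pT)}+\log N/T$. This beats the entrywise rate because independent noises average out inside a cluster. The HCBM guarantees no such averaging, since a large cluster may consist mostly of copies of one asset. We know of no bound better than $\log N/(a-b)^2$ for the whole model.

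The length matters in finance because old returns describe an old market. In this work we determine it up to constants. With $K$ clusters and error probability $\eps$, it is
\begin{equation}\label{eq:rate}
\frac{a\log N+\log (K/\eps)}{(a-b)^2}.
\end{equation}
For fixed $\eps$, this improves on \cite{marti} by a factor of order $\min(1/a,\log N/\log K)$. Clusters can therefore be recovered exactly while many estimated correlations are on the wrong side of the gap. In a hierarchy, $N$ enters only at the finest level. Section~\ref{sec:methods} describes the algorithm and Section~\ref{sec:cons} proves the upper bounds. Section~\ref{sec:rates} shows that no algorithm does better and that the classical linkages do worse.

\section*{Notations}
\begin{itemize}
\item $X_i^t$ is the return of asset $i\in\{1,\dots,N\}$ at date $t\in\{1,\dots,T\}$
\item $\mathcal F_t$ is the information available at date $t$
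\item $\av{Z}$ is the average of $Z^t$ over the window of dates under consideration
\item $\phi(\rho)=\frac2\pi\arcsin\rho$
\item $c$ is a positive absolute constant, which may change from line to line
\item $O(\cdot)$ hides absolute constants only
\end{itemize}

\section{The Hierarchical Correlation Block Model}

\subsection{The model and its critical length}

An HCBM consists of strictly nested partitions $P_1,\dots,P_h$ of the assets, from coarse to fine, and of numbers
\[
0\le b_1<a_1\le b_2<a_2\le\dots\le b_h<a_h\le1 .
\]
Two assets have correlation at least $a_k$ if they share a cluster of $P_k$, and at most $b_k$ otherwise. In the notation of \cite{marti}, $a_k=\underline\rho_k$ and $b_k=\overline\rho_{k-1}$. We take $b_1\ge0$, but this is only an upper bound, so negative correlations are allowed. Let $K_k\ge2$ be the number of clusters of $P_k$, and set $K_0=1$ and $K_{h+1}=N$. The length that we will show to be critical is
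\[
T^\star=\max_{1\le k\le h}\frac{a_k\log K_{k+1}+\log(K_k/\eps)}{(a_k-b_k)^2}.
\]
We first treat one level, for which we drop the index $k$ and $T^\star$ is \eqref{eq:rate}.

\subsection{Dependence and correlation coefficients}

Returns have heavy tails \cite{cont}, and their volatilities and correlations move with time \cite{engle}. We therefore work with bounded transforms of the returns and constrain only their conditional moments.

\begin{defn}[Separated process]
Let $0<\gamma\le\theta\le1$. An adapted process $Y^t\in[-1,1]^N$ is $(\theta,\gamma)$-separated by a partition $P$ if, almost surely for all $t$ and $i\ne j$, the moment $\E[Y_i^tY_j^t\mid\mathcal F_{t-1}]$ is at least $\theta+\gamma$ when $i,j$ share a cluster of $P$, and at most $\theta-\gamma$ otherwise.
\end{defn}

\begin{prop}\label{prop:red}
Assume the one-level HCBM in one of the following senses.
\begin{enumerate}
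\item[(i)] The $X^t$ are i.i.d.\ with continuous marginals, and correlation means Kendall's tau.
\item[(ii)] The $X^t$ are i.i.d.\ with continuous marginals and elliptical up to increasing transformations of the coordinates. Correlation means the parameter $\rho$ of the elliptical law, which is its Pearson coefficient when variances exist.
\item[(iii)] As in (ii), with the elliptical law a Gaussian scale mixture $\sqrt W Z$, and correlation means Spearman's rho.
\item[(iv)] $X_i^t=\sigma_i^tZ_i^t$ with arbitrary $\sigma_i^t>0$, where $Z^t$ is adapted and is centered Gaussian given $\mathcal F_{t-1}$. Correlation means the conditional correlation of $Z^t$, at every date.
\end{enumerate}
Then the data provide $\lfloor T/2\rfloor$ dates of a $(\theta,\gamma)$-separated process with $\theta\le\pi a$ and $\gamma\ge(a-b)/6$.
\end{prop}

\begin{proof}
In (i)--(iii) take $Y_i^t=\sgn(X_i^{2t}-X_i^{2t-1})$, so that $\E Y_i^tY_j^t$ is Kendall's tau. In (iv) take $Y_i^t=\sgn X_i^t$. Let $\theta$ and $\gamma$ be the midpoint and the half-width of the resulting gap. Case (i) is immediate. In (ii) and (iv) the moment equals $\phi(\rho)$ \cite{lindskog}, and we use $\phi(a)\le a$ and $\phi'\ge2/\pi$.

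In (iii), Spearman's rho is $3\E[\sgn(X_i-X_i')\sgn(X_j-X_j'')]$, where primes denote independent copies. Conditioning on the scales shows that it equals $\psi(\rho)=3\E\phi(\rho V)$, with $V=W/\sqrt{(W+W')(W+W'')}\in(0,1)$. Thus $\psi$ is an odd increasing bijection of $[-1,1]$ with $\psi'\le3\phi'$, which gives the bound on $\gamma$. Also $V\ge1/2$ when $W$ is the largest of the three scales. Hence $\E V\ge1/6$ and $\psi(\rho)\ge\rho/\pi\ge\phi(\rho)/\pi$ for $\rho\ge0$, which gives the bound on $\theta$.
\end{proof}

Cases (ii) and (iii) contain the Gaussian and Student models of \cite{marti}, with either of the two coefficients used there. Case (iv) contains dynamic conditional correlation models with Gaussian or Student innovations, as long as the correlations respect the bounds. Spearman's rho for a general copula is treated in Section~\ref{sec:spearman}.

\section{Clustering methods}\label{sec:methods}

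\subsection{The Cascade Linkage algorithm}

We represent each cluster by a portfolio of its known members. A new member is either strongly correlated with this portfolio, and then easy to recognize, or it diversifies the portfolio and makes later comparisons less noisy. The weights below ensure that the second case cannot occur often. Fix $\theta\in(0,1]$ and let $\eta=\theta/6$.

\begin{defn}[Portfolio]
On a window of dates numbered $1,\dots,n$, a portfolio has weights $\lambda_i^t$, return $U^t=\sum_i\lambda_i^tY_i^t$, total weight $\Lambda^t=\sum_i\lambda_i^t$ and mass $L=\av\Lambda$. Its first member has weight $1$ at all dates. When $j$ is added as the $k$-th member, $k\ge2$, the earlier weights are kept and we set
\begin{gather*}
I^t=\mathbf 1\{\theta\Lambda^t\le1\},\qquad r^t=I^t(1-Y_j^tU^t),\\
w^1=k^{-2},\qquad w^{t+1}=w^t(1+\eta r^t),\qquad \lambda_j^t=\frac{I^tw^t}{1+w^t},\qquad \alpha^t=I^t-\lambda_j^t .
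\end{gather*}
Here $U$ and $\Lambda$ refer to the portfolio before $j$ is added.
\end{defn}

By induction $|\eta r^t|\le1/3$, both $\lambda_j^t$ and $\alpha^t$ lie in $[0,1]$, and $|U^t|\le\Lambda^t\le2/\theta$. For a given list of members, $\lambda_j^t$ and $\alpha^t$ depend only on dates before $t$. The update of $w$ is the Prod rule \cite{cesa}, with the unbalanced initialization of \cite{evendar,sani}.

Given a target mass $m\ge1$, a nonempty portfolio \emph{claims} an asset $j$ if
\[
\av{Y_jU}>\theta\max(L,m).
\]

Let $2^R$ be the largest power of two not exceeding $\max(1,1/(8\theta))$. Cut the dates into consecutive windows, numbered $s=R,R-1,\dots,0$ in chronological order, of lengths
\[
n_R=\lceil T/2\rceil,\qquad n_s=\lfloor (s+1)T/2^{s+3}\rfloor\quad(s<R).
\]
They fit because $\sum_{s\ge0}(s+1)2^{-s}=4$. Window $s$ has target mass $2^s$, and each cluster keeps one portfolio per window.

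\emph{Cascade Linkage} scans the assets once, like the leader algorithm \cite{hartigan}. For $j=1,\dots,N$:
\begin{enumerate}
\item Visit the windows $R,R-1,\dots,0$, stopping as soon as a portfolio claims $j$.
\item Put $j$ in a cluster that claimed it. If there is none, open a new cluster.
\item Add $j$ to its cluster's portfolio in every window that it visited.
\end{enumerate}
A run that finds $K$ clusters takes $O(NKT)$ operations and never forms the correlation matrix.

\subsection{Separability conditions for Cascade Linkage}

As in \cite{marti}, we first isolate a deterministic condition for success. We need two inequalities that hold for all data. The first plays the role of the norm bound in the analysis of the perceptron \cite{novikoff}.

\begin{prop}\label{prop:path}
If $\theta n\ge8$, every nonempty portfolio satisfies
\begin{equation}\label{eq:var}
\av{U^2}\le3L-1 .
\end{equation}
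Moreover, if $j$ is about to be added as its $k$-th member, then
\begin{equation}\label{eq:reg}
\av{\alpha Y_jU}\ge\av\alpha-\theta L-\frac{6\log(1+k^2)}{\theta n}.
\end{equation}
\end{prop}

\begin{proof}
We have $1+w^{t+1}=(1+w^t)(1+\eta\lambda_j^tr^t)$, and hence
\begin{equation}\label{eq:prod}
\eta n\av{\lambda_jr}\ge\log\frac{1+w^{n+1}}{1+k^{-2}}\ge-k^{-2}.
\end{equation}
Adding $j$ increases $(U^t)^2$ by at most $2\lambda_j^tY_j^tU^t+\lambda_j^t=3\lambda_j^t-2\lambda_j^tr^t$. Averaging over dates and summing over members gives
\[
\av{U^2}\le1+3(L-1)+\frac2{\eta n}\sum_{k\ge2}k^{-2}\le3L-2+\frac8{\theta n},
\]
which proves \eqref{eq:var}.

Next, bound $1+w^{n+1}$ below by $w^{n+1}$ in \eqref{eq:prod}, and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. This gives
\[
\av{r}-\av{\lambda_jr}\le\frac{\log(1+k^2)}{\eta n}+\eta\av{r^2}.
\]
The left side is $\av{\alpha(1-Y_jU)}$, and $\av{r^2}\le2+2\av{U^2}\le6L$. This proves \eqref{eq:reg}.
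\end{proof}

Now fix a window, a target mass $m$, a partition $P$ and a set $J$ of assets. For $j\in J$ and $C\in P$, the \emph{portfolio of $C$ before $j$} is built from $\{i\in C\cap J:i<j\}$ in increasing order. The separability conditions require, whenever this portfolio is nonempty,
\begin{align}
\av{Y_jU}&\le\theta L+\tfrac\gamma2(m-L)&&\text{if }j\notin C,\tag{S1}\\
\av{Y_jU}&>\theta L-\tfrac\gamma2(m-L)&&\text{if }j\in C,\tag{S2}\\
\av{(1-\alpha)(Y_jU-\theta\Lambda)}&\ge-\tfrac\gamma2(m+L)&&\text{if }j\in C.\tag{S3}
\end{align}
Call $j\in J$ \emph{unclaimed} if the portfolio of its own cluster before $j$ is empty or does not claim it. Call the window \emph{successful} if no $j\in J$ is claimed by the portfolio of another cluster before $j$, and each cluster has at most $2m-1$ unclaimed assets.

\begin{prop}[Separability]\label{prop:sep}
Let $0<\gamma\le\theta$. Suppose that $m=1$, or that $m$ is an integer with $\theta m\le1/8$ and $\theta n\ge96\log(2|J|)$. Under (S1)--(S3) the window is successful.
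\end{prop}

\begin{proof}
The right side of (S1) is at most $\theta\max(L,m)$, so there is no false claim. By (S2), an asset is claimed by its own cluster whenever $L\ge m$. This settles the case $m=1$.

Otherwise, let $j$ be unclaimed and not the first of its cluster in $J$, so that $L<m$. When $I^t=0$ we have $\alpha^t=0$ and $\theta\Lambda^t>1$. Hence $\theta(1-\alpha^t)\Lambda^t\ge1-I^t$ at all dates. Now (S3) and \eqref{eq:reg} give
\[
\av{(1-\alpha)Y_jU}\ge1-\av I-\theta m,\qquad
\av{\alpha Y_jU}\ge\av I-\av{\lambda_j}-\theta m-\tfrac18 .
\]
The sum of the left sides is $\av{Y_jU}\le\theta m$, so $\av{\lambda_j}\ge\frac78-3\theta m\ge\frac12$. Thus $j$ increases the mass by at least $1/2$. The first asset of a cluster is unclaimed and contributes mass $1$. For $p\ge2$, the $p$-th unclaimed asset therefore finds $p/2\le L<m$, and $p\le2m-1$.
\end{proof}

\section{Consistency of Cascade Linkage}\label{sec:cons}

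It remains to show that the separability conditions are likely. In the next three statements, $Y$ is $(\theta,\gamma)$-separated by a partition $P$ with $K\ge2$ clusters, and $T$ counts the dates of $Y$. Throughout the section $\eps\le1/2$. The factor $m$ in the following exponent is the source of the improvement.

\begin{prop}[Concentration]\label{prop:conc}
Let $m$ be a positive integer with $m=1$ or $\theta m\le1/8$. Let $J$ be determined by the information available before the window starts. Given that information, the window is unsuccessful with probability at most $(K+1)|J|e^{-m\gamma^2n/12}$.
\end{prop}

\begin{proof}
Let $x=m\gamma^2n/12$. We may assume that $J$ is nonempty and $x\ge\log(2|J|)$. If $m=1$, then $\theta n\ge12x\ge8$. If $\theta m\le1/8$, then $m\gamma^2\le\theta/8$ and $\theta n\ge96x$. So Propositions~\ref{prop:path} and~\ref{prop:sep} apply.

Fix $j$ and $C$. Let $\zeta=1$ if $j\notin C$ and $\zeta=-1$ if $j\in C$. Let $\beta^t\in[0,1]$ be $\mathcal F_{t-1}$-measurable, and set $\mu=\gamma/6$. The weights are nonnegative and $\mathcal F_{t-1}$-measurable, and $j$ is not in the portfolio. Hence
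\[
\E[\zeta Y_j^tU^t\mid\mathcal F_{t-1}]\le(\zeta\theta-\gamma)\Lambda^t .
\]
Since $|\mu U^t|\le1/3$ and $e^{y-y^2}\le1+y$ for $|y|\le1/3$, we obtain, as in \cite{fan},
\[
\E\big[e^{\zeta\mu\beta^tY_j^tU^t-\mu^2(U^t)^2}\bigm|\mathcal F_{t-1}\big]\le e^{\mu\beta^t(\zeta\theta-\gamma)\Lambda^t}.
\]
Iterating over the window shows that
\[
\E\exp\Big(\mu n\big[\zeta\av{\beta(Y_jU-\theta\Lambda)}+\gamma\av{\beta\Lambda}-\mu\av{U^2}\big]\Big)\le1 .
\]
By Markov's inequality and \eqref{eq:var}, with probability at least $1-e^{-x}$,
\[
\zeta\av{\beta(Y_jU-\theta\Lambda)}+\gamma\av{\beta\Lambda}<\tfrac\gamma2(m+L).
\]
The choice $\beta=1$ gives (S1) and (S2), and $\beta=1-\alpha$ gives (S3). There are at most $K+1$ conditions for each $j$, and a union bound concludes.
\end{proof}

\begin{thm}[Sufficient length, one level]\label{thm:main}
Cascade Linkage with parameter $\theta$ returns $P$ except with probability at most
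\[
(K+1)\Big(Ne^{-\gamma^2T/(384\,\theta)}+8Ke^{-\gamma^2T/100}\Big).
\]
This is at most $\eps$ when $T\ge800\,\gamma^{-2}\big(\theta\log N+\log(K/\eps)\big)$.
\end{thm}

\begin{proof}
Using the true partition, let $J_R=\{1,\dots,N\}$, and let $J_{s-1}$ be the set of unclaimed assets when window $s$ is applied to $J_s$. Then $J_s$ is determined before window $s$ starts.

Suppose that all windows are successful. We show by induction on $j$ that the algorithm assigns $j$ correctly and that $j$ visits exactly the windows $s$ with $j\in J_s$. If this holds for earlier assets, then $j$ meets precisely the portfolios before $j$ defined from $P$ and $J_s$. Only its own cluster can claim it, so it visits the stated windows. The first asset of each cluster is unclaimed in every window and opens a new cluster. Window $0$ leaves only one asset per cluster unclaimed, so every other asset is claimed at some point. This completes the induction.

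Since $2^R>1/(16\theta)$, Proposition~\ref{prop:conc} bounds the probability that window $R$ is unsuccessful by $(K+1)Ne^{-\gamma^2T/(384\theta)}$. Put $z=e^{-\gamma^2T/100}$. We may assume $z\le1/4$, as the bound is otherwise trivial. For $s<R$ we then have $T/2^{s+3}\ge2\theta T\ge25$, so
\[
\frac{2^s\gamma^2n_s}{12}\ge\frac{24}{25}\cdot\frac{(s+1)\gamma^2T}{96}=\frac{(s+1)\gamma^2T}{100}.
\]
If window $s+1$ is successful, then $|J_s|\le2^{s+2}K$. The probability that the first unsuccessful window is some $s<R$ is thus at most
\[
(K+1)K\sum_{s\ge0}2^{s+2}z^{s+1}\le8(K+1)Kz .
\]
The last assertion follows from $2(K+1)/\eps\le(K/\eps)^2$ and $16K(K+1)/\eps\le(K/\eps)^4$.
\end{proof}

A dendrogram is cut either at a given height or at a given number of clusters. The parameter $\theta$ is a height. It can be traded for $K$ by a tournament in the spirit of \cite{devroye}.

\begin{prop}[Unknown threshold]\label{prop:K}
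A polynomial-time algorithm that is given only $K$ recovers $P$ with probability at least $1-\eps$ from $O\big(\gamma^{-2}(\theta\log N+\log(K/\eps))\big)$ dates.
\end{prop}

\begin{proof}
Let $n=\lfloor T/2\rfloor$. On the first $n$ dates, run Cascade Linkage for every parameter $u\in(0,1]$ that is a multiple of $n^{-1/2}$. Keep the runs that return $K$ clusters. If two such runs $u>v$ return different partitions, neither partition refines the other. We can then choose a pair $i,j$ joined by $u$ and split by $v$. Declare $u$ the winner if $\av{Y_iY_j}>(u+v)/2$ on the next $n$ dates, and $v$ the winner otherwise. Return the partition of an undefeated run.

Since $\gamma\sqrt n\ge2$, there is a grid point $u^*\in[\theta-\gamma/2,\theta]$. The process is $(u^*,\gamma/2)$-separated, so by Theorem~\ref{thm:main} this run returns $P$ with probability at least $1-\eps/2$. Suppose that it does. In its duel with $u^*\pm\ell n^{-1/2}$, all conditional means of $Y_i^tY_j^t$ are on its side of the threshold by at least $\gamma/2+\ell/(2\sqrt n)$. By the Azuma--Hoeffding inequality, it loses some duel with probability at most
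\[
2\sum_{\ell\ge1}e^{-n\gamma^2/8-\ell^2/8}\le6e^{-n\gamma^2/8}\le\eps/2 .
\]
If it loses none, every undefeated run returns $P$.
\end{proof}

\subsection{From one level to the whole hierarchy}

\begin{thm}[Sufficient length]\label{thm:hier}
In each setting of Proposition~\ref{prop:red}, a polynomial-time algorithm that is given only $K_1,\dots,K_h$ recovers all of $P_1,\dots,P_h$ with probability at least $1-\eps$ from $O(T^\star)$ observations.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:K} to all assets to find $P_h$. For $k=h-1,\dots,1$, apply it to the first assets of the clusters just found at level $k+1$, and extend the result to these clusters. As long as no error has occurred, the input at level $k$ is a deterministic set of $K_{k+1}$ assets. The same dates can therefore serve at every level. Allow error probability $\eps/K_k^2$ at level $k$. These probabilities sum to less than $\eps$ because $K_k\ge k+1$.
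\end{proof}

\subsection{Spearman's rho for a general copula}\label{sec:spearman}

Outside case (iii) of Proposition~\ref{prop:red}, Spearman's rho requires estimating the marginals, and we prove a weaker bound. It is of order \eqref{eq:rate} when $a-b\le a^{3/2}$ and $a\log N\ge\log(1/a)$.

\begin{prop}\label{prop:spear}
Let the $X^t$ be i.i.d.\ with continuous marginals, and let their Spearman correlations follow the one-level HCBM with known $a$ and $b$. Put $\kappa=\max(a,(a-b)^{2/3})$. Then $P$ can be recovered in polynomial time with probability at least $1-\eps$ from
\[
O\Big(\frac{\kappa\log N+\log(K/(\kappa\eps))}{(a-b)^2}\Big)
\]
observations.
\end{prop}

\begin{proof}
Let $V_i=2F_i(X_i)-1$, where $F_i$ is the distribution function of $X_i$. This process is $(\theta,\gamma)$-separated with $\theta=(a+b)/6$ and $\gamma=(a-b)/6$. Split the dates into two halves of length $n$. On each half, define $\hat V_i$ from the empirical distribution function $\hat F_i$, and let $e_i=2\|\hat F_i-F_i\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart} gives $\Pr(e_i>u)\le2e^{-nu^2/2}$. If $U$ and $\hat U$ are the means of $V_i$ and $\hat V_i$ over $i\in B$, then
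\begin{equation}\label{eq:rank}
|\av{\hat V_j\hat U}-\E V_jU|\le|\av{V_jU}-\E V_jU|+e_j\av{U^2}^{1/2}+\max_{i\in B}e_i .
\end{equation}

On the first half, all pairwise errors are at most $\kappa$ except with probability $O(N^2e^{-cn\kappa^2})$. Attach $j$ to an earlier $i$ whenever $\av{\hat V_i\hat V_j}>2\kappa$. These links are correct because $\kappa\ge\theta$. Distinct assets in the remaining set $J$ satisfy $\E V_iV_j\le3\kappa$.

Condition on the first half. Call \emph{anchors} the first $M=\lceil1/\kappa\rceil$ elements of $J$ in each cluster, or all of them if there are fewer. On the second half, except with probability $O(K^2M^2e^{-cn\gamma^2})$, all anchors have $e_i\le\gamma/4$ and all pairs of anchors have error below $\gamma$. The mean $U$ of a full set of $M$ anchors has $\E U^2\le4\kappa$. By the Bernstein and DKW inequalities, except with probability $O(NKe^{-cn\gamma^2/\kappa})$, all such $U$ and all $j$ satisfy
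\[
\av{U^2}\le9\kappa,\qquad|\av{V_jU}-\E V_jU|\le\gamma/4,\qquad e_j\le\gamma/(12\sqrt\kappa).
\]
Then \eqref{eq:rank} is below $\gamma$.

Scan $J$ in order, using the threshold $\theta$. Compare $j$ with the mean of each full set of anchors found so far. If none accepts it, then $j$ is itself an anchor. We then compare it with the first asset of each cluster found so far, and open a new cluster if none accepts it. All these decisions are correct. Since $\kappa^2\ge\gamma^2/\kappa$, the stated length makes the total error probability at most $\eps$.
\end{proof}

\section{Optimal rates of convergence}\label{sec:rates}

In this section the $X^t$ are i.i.d.\ Gaussian, and the HCBM refers to Pearson correlations.

\subsection{A lower bound for all algorithms}

\begin{thm}[Necessary length]\label{thm:lower}
Let $\eps\le1/4$ and $a_h<1$. Assume either that $h=1$ and $N\ge2K_1$, or that $K_{k+1}\ge4K_k$ for $0\le k\le h$. If an algorithm recovers the partitions with probability at least $1-\eps$ in every Gaussian HCBM with given parameters $N,K_k,a_k,b_k$, then
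\[
T\ge c\,(1-a_h)^2\,T^\star .
\]
For $h=1$ this remains true when the cluster sizes are prescribed, provided that each is at least $2$.
\end{thm}

Theorems~\ref{thm:hier} and~\ref{thm:lower} match up to an absolute constant when $a_h\le0.9$. The last assertion shows that large balanced clusters do not help in the HCBM, unlike in the block-constant model of \cite{bunea}.

\begin{proof}
We use Fano's method. Suppose that $p\ge2$ laws $Q_1,\dots,Q_p$ in the model have distinct partitions, and that $\mathrm{KL}(Q_i\|Q)\le D$ for some law $Q$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing and convexity give $TD\ge\mathrm{kl}(3/4,1/p)\ge c\log p$. If $Q=Q_1$, we also have $TD\ge\mathrm{kl}(1-\eps,\eps)\ge c\log(1/\eps)$. We build two families whose correlations all equal $a$ or $b$. Let $\delta=a-b$.

\emph{A hidden outsider.} Put $u=b/\sqrt a$, $z=(a-u^2)/(1-u^2)$ and $v=z\sqrt{1-u^2}$. Let $F,G,\xi_1,\dots,\xi_p$ be independent standard Gaussians. Under $Q$, set
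\[
X_0=uF+\sqrt{1-u^2}\,G,\qquad X_j=\sqrt a\,F+\sqrt{1-a}\,\xi_j\quad(1\le j\le p).
\]
Under $Q_i$, replace $X_i$ by $uF+vG+\sqrt{(1-a)(1+z)}\,\xi_i$. This variable has variance $1$, correlation $a$ with $X_0$, and correlation $b$ with the others. So $Q_i$ has two clusters, $\{0,i\}$ and its complement. Revealing $F$ and $G$ can only increase the divergence. Since $0\le a-u^2\le2\delta$,
\[
\mathrm{KL}(Q_i\|Q)\le\frac{z-\log(1+z)}2+\frac{\delta^2/a+v^2}{2(1-a)}\le\frac{4\delta^2}{a(1-a)^2}.
\]
Hence $T\ge c(1-a)^2\delta^{-2}a\log p$.

\emph{A hidden matching.} Take $2p$ assets in $p$ pairs, with correlation $a$ inside pairs and $b$ elsewhere. Call this law $Q_1$. Obtain $Q_i$ by exchanging the second members of pairs $1$ and $i$. The correlation matrices satisfy $\Sigma_i\succeq(1-a)\mathrm{Id}$, and $\Delta=\Sigma_i-\Sigma_1$ has at most eight nonzero entries, equal to $\pm\delta$. Therefore
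\[
\mathrm{KL}(Q_i\|Q_1)+\mathrm{KL}(Q_1\|Q_i)=\tfrac12\operatorname{tr}(\Sigma_1^{-1}\Delta\Sigma_i^{-1}\Delta)\le\frac{4\delta^2}{(1-a)^2}.
\]
Hence $T\ge c(1-a)^2\delta^{-2}\log(p/\eps)$.

\emph{One level.} Use the first family with $p-1\ge N/K$ equal to the largest prescribed size. Fill the cluster $\{0,i\}$ with copies of $X_0$, and make each remaining cluster out of copies of a new independent variable. Use the second family with $p=K$, filling each cluster with copies of its first member. Neither operation changes the divergences. We conclude because $a\log N\le a\log(N/K)+\log K$.

\emph{Several levels.} Fix $k$ and take $(a,b)=(a_k,b_k)$. Use the first family with $p=\lceil K_{k+1}/2\rceil$, or the second with $p=\lceil K_k/2\rceil$. Its assets form one cluster at coarser levels and singletons at finer levels. This is allowed because $a_{k-1}\le b_k$ and $a_k\le b_{k+1}$ whenever these levels exist. Let $q_\ell$ be their number of clusters at level $\ell$, and $q_{h+1}$ their total number. The growth assumption makes $K_\ell-q_\ell$ positive and nondecreasing for $1\le\ell\le h+1$.

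Add $N-q_{h+1}$ assets, independent of the family, with fixed nested partitions into $K_\ell-q_\ell$ clusters. Each new asset is the sum of an independent noise of variance $1-a_h$ and, for every $\ell$, an independent factor of variance $a_\ell-a_{\ell-1}$ shared by its cluster at level $\ell$, where $a_0=0$. The result is an HCBM with the required parameters and unchanged divergences. The two families together give the $k$-th term of $T^\star$.
\end{proof}

\subsection{The classical linkages are slower}

Marti et al.\ \cite{marti} observe that the length needed by Ward's method on two uniform blocks explodes as the correlation $\rho$ tends to $0$, and they ask at what rate. We give a lower bound for this method and four others.

\begin{thm}\label{thm:link}
Consider two independent blocks of $N/2$ assets, with correlation $\rho>0$ inside each block. Let $N\to\infty$, with
\[
T/\log N\to\infty\qquad\text{and}\qquad T\le\frac{\log N}{4\rho^2}.
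\]
Run Single, Complete, Average, McQuitty or Ward linkage on the distances $(1-\hat\rho_{ij})/2$, where $\hat\rho$ is the sample Pearson or Spearman coefficient. With probability tending to $1$, the true partition appears at no step.
\end{thm}

\begin{proof}
Let $\sigma=\sqrt{\log N/T}$, so that $\sigma\to0$ and $\rho\le\sigma/2$. Write $X_i=\sqrt\rho\,F_{C(i)}+\sqrt{1-\rho}\,\xi_i$ with independent standard Gaussians, where $C(i)$ is the block of $i$. Let $\hat\rho^0$ be the sample coefficient of the $\xi_i$.

We first show that, with probability tending to $1$ and uniformly in $i\ne j$,
\begin{equation}\label{eq:pert}
-o(\sigma)\le\hat\rho_{ij}-\hat\rho^0_{ij}\le\rho+o(\sigma).
\end{equation}
For Pearson, Bernstein's inequality puts all sample covariances of the factors and noises within $O(\sigma)$ of their true values. Expanding the covariance of $X_i$ and $X_j$ then gives \eqref{eq:pert}. For Spearman, the coefficient is, up to $O(1/T)$, the U-statistic with kernel $3\sgn(X_i^1-X_i^2)\sgn(X_j^1-X_j^3)$. The difference between the kernels for $X$ and $\xi$ is bounded and vanishes with probability $1-o(1)$, so its variance $v$ is $o(1)$. Its mean is $0$ or $\frac6\pi\arcsin(\rho/2)\le\rho$. Bernstein's inequality for U-statistics \cite{hoeffding} bounds the deviation by $O(\sqrt v\,\sigma+\sigma^2)$ with probability $1-O(N^{-3})$. This proves \eqref{eq:pert}.

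Next, with probability $1-O(N^{-3})$, we have $\hat\rho^0_{ij}=\av{V_iV_j}+O(\sigma^2)$. For Pearson this holds with $V_i=\xi_i$, again by Bernstein's inequality. For Spearman take $V_i=\sqrt3(2\Phi(\xi_i)-1)$, with $\Phi$ the Gaussian distribution function. By DKW, the standardized ranks differ from $V_i$ by $O(\sigma)$ at all dates. Given $\xi_i$, Hoeffding's inequality bounds the average product of this difference with $V_j$ by $O(\sigma^2)$, and the same holds with $i,j$ exchanged. The moderate deviation principle for i.i.d.\ sums \cite[Theorem 3.7.1]{dembo} now gives
\[
\Pr(\hat\rho^0_{ij}\ge x\sigma)=N^{-x^2/2+o(1)}\qquad\text{for fixed }0<x\le2 .
\]

The $\hat\rho^0_{ij}$, $i<j$, are pairwise independent. Indeed, by rotation or permutation invariance, the law of $\hat\rho^0_{ij}$ given $\xi_i$ does not depend on $\xi_i$. Since $1.98^2<4$, Chebyshev's inequality provides, with probability tending to $1$, a pair $i,j$ from different blocks with $\hat\rho^0_{ij}\ge1.98\sigma$. Since $1.98^2+1.45^2>6$, with probability tending to $1$ no three distinct assets have both $\hat\rho^0_{ij}\ge1.98\sigma$ and $\hat\rho^0_{ik}\ge1.45\sigma$. By \eqref{eq:pert}, each asset of our pair is then the unique nearest neighbor of the other.

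The five linkages are reducible \cite{murtagh}: when the closest clusters $A,B$ merge, the linkage distance satisfies $D(A\cup B,C)\ge\min(D(A,C),D(B,C))$. So while $i$ and $j$ are singletons, every other cluster is farther from each of them than they are from one another. The first merge involving either asset therefore joins them.
\end{proof}

For example, if $\rho=1/\log N$, these algorithms still fail at $T=\lfloor\frac14\log^3N\rfloor$. Cascade Linkage succeeds with any fixed confidence at $T=O(\log^2N)$.

\section{Discussion}

We have found the sample size of the HCBM up to constant factors, and shown that reaching it requires leaving the five classical linkages. Several theoretical questions remain.
\begin{itemize}
\item For Spearman's rho with a general copula, we do not know whether Proposition~\ref{prop:spear} can be improved to \eqref{eq:rate} for all parameters.
\item Our bounds differ by the factor $(1-a_h)^2$, so they do not settle the regime where correlations tend to $1$.
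\item Theorem~\ref{thm:link} is only a lower bound. We have not proved a matching upper bound for Ward's method.
\end{itemize}
There are also two limits for applications.
\begin{itemize}
\item With one level, the gain is large only when correlations are weak and $\log K$ is small compared with $\log N$. Otherwise Theorem~\ref{thm:lower} shows that the rate of \cite{marti} is already optimal for $a\le0.9$.
\item The constants are not optimized, and they give no useful guarantee for a few years of daily returns. We have run no simulations, so the practical value of the algorithm is untested.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{balakrishnan} S. Balakrishnan, M. Xu, A. Krishnamurthy, A. Singh. Noise thresholds for spectral clustering. \emph{NIPS}, 2011.
\bibitem{balcan} M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. \emph{STOC}, 2008.
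\bibitem{bunea} F. Bunea, C. Giraud, X. Luo, M. Royer, N. Verzelen. Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Ann. Statist.} 48, 2020.
\bibitem{cesa} N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} 66, 2007.
\bibitem{cont} R. Cont. Empirical properties of asset returns: stylized facts and statistical issues. \emph{Quant. Finance} 1, 2001.
\bibitem{dembo} A. Dembo, O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{devroye} L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{dreveton} M. Dreveton, M. Grossglauser, D. Kuroda, P. Thiran. Hierarchical linkage clustering beyond binary trees and ultrametrics. arXiv:2511.18056, 2025.
\bibitem{engle} R. Engle. Dynamic conditional correlation. \emph{J. Bus. Econom. Statist.} 20, 2002.
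\bibitem{evendar} E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs.\ regret to the average. \emph{Mach. Learn.} 72, 2008.
\bibitem{fan} X. Fan, I. Grama, Q. Liu. Exponential inequalities for martingales with applications. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{ghosh} D. Ghoshdastidar, M. Perrot, U. von Luxburg. Foundations of comparison-based hierarchical clustering. \emph{NeurIPS}, 2019.
\bibitem{gray} A. Gray, A. Modell, P. Rubin-Delanchy, N. Whiteley. Hierarchical clustering with dot products recovers hidden tree structure. \emph{NeurIPS}, 2023.
\bibitem{hartigan} J. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{lee} I. Lee, S. Deng, Y. Ning. Optimal variable clustering for high-dimensional matrix valued data. arXiv:2112.12909.
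\bibitem{lindskog} F. Lindskog, A. McNeil, U. Schmock. Kendall's tau for elliptical distributions. In \emph{Credit Risk}, Physica-Verlag, 2003.
\bibitem{mantegna} R. Mantegna. Hierarchical structure in financial markets. \emph{Eur. Phys. J. B} 11, 1999.
\bibitem{marti} G. Marti, S. Andler, F. Nielsen, P. Donnat. Clustering financial time series: how long is enough? \emph{IJCAI}, 2016. arXiv:1603.04017.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{murtagh} F. Murtagh, P. Contreras. Algorithms for hierarchical clustering: an overview. \emph{WIREs Data Min. Knowl. Discov.} 2, 2012.
\bibitem{novikoff} A. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{sani} A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. \emph{NIPS}, 2014.
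\end{thebibliography}

\end{document}
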